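# Low Rank Gaussian Variational Inference with a Constant Diagonal Learns Features in Its Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Tomczak, Swaroop and Turner found that low-rank covariance terms help large Bayesian neural networks when the diagonal of the covariance is held constant, but not when it is learned. We ask what their constant-diagonal method computes at its optimum, and answer this for wide ReLU networks of any depth. With the standard prior and an untempered ELBO, the method learns features at infinite width and stores them in the orientation of its noise. For rank $K$, width $M$ and input dimension $d$, collapse is avoided exactly when $0<\lim K/M<d$. For $K\le M/2$ and a small diagonal, the optimum approaches a deterministic $\ell_2$-pooling network with an explicit norm penalty. For $K\ge M$ it performs Gaussian process regression with a learned kernel. As a consequence, the approximation can learn from $\tilde O(d)$ examples a target that the exact infinite-width posterior cannot learn from polynomially many.

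## 1 Introduction

Variational inference (VI) for Bayesian neural networks degrades with width. The exact posterior converges to a Gaussian process (GP) posterior [5], whereas for odd activations the optimal mean-field predictive converges to the prior [2]. Existing theory avoids this collapse by changing the objective, usually by giving the likelihood a weight that grows with the width [8, 19, 20].

Tomczak et al. [17] report an observation that points elsewhere. They give each layer a low-rank plus diagonal covariance. On large networks the low-rank term does nothing if the diagonal is learned, but it improves predictions if the diagonal is fixed at a small constant. They call the second method ELRG-VI and interpret its low-rank noise as a regularizer. It uses a smaller family with the same objective, so its ELBO is worse. What does its optimum compute?

We show that fixing the diagonal changes the wide limit qualitatively. With a learned diagonal the KL term has one minimizer, the prior. With a constant diagonal it is minimized by *every* choice of a $K$-dimensional noise subspace in each layer, so the likelihood can choose these subspaces at no cost. ReLU units then convert the variance of the noise into a mean signal. We determine the ranks at which this signal survives, and identify the limiting objective and predictor in two regimes. To our knowledge this is the first proof that an untempered ELBO, with the standard Gaussian prior in the GP scaling, learns features at infinite width.

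## 2 Variational inference for wide neural networks

The data are $(x_i,y_i)_{i=1}^N$, with inputs in the unit ball of $\mathbb R^d$, $d\ge2$. All suprema over $x$ are over this ball. The network has $L\ge1$ hidden layers of width $M$:

$$g_0=x,\qquad g_l=M^{-1/2}\phi(W_lg_{l-1}),\qquad f(x)=a^\top g_L,\qquad \phi(z)=\max(z,0).$$

A first-layer bias can be included through a constant input coordinate. We regard $a$ as layer $L+1$ and write $D_l$ for the number of weights in layer $l$. The prior $p$ is $\mathcal N(0,I)$.

Up to a constant, the negative log likelihood is $\sum_i\ell_i(f(x_i))$. Each $\ell_i$ is nonnegative and convex, with a Lipschitz derivative. This covers logistic classification and the *Gaussian likelihood* $\ell_i(z)=(z-y_i)^2/2s^2$.

**The variational family.** ELRG-VI fixes $\sigma\in(0,1)$ and a rank $K\ge1$, and maximizes the ELBO over

$$q=\prod_{l=1}^{L+1}\mathcal N(\mu_l,\Sigma_l),\qquad \Sigma_l=\sigma^2I+V_lV_l^\top,\qquad V_l\in\mathbb R^{D_l\times K}.$$

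We call a global maximizer *optimal*. Put $\rho=K/M$ and $K_l=\min(K,D_l)$.

**Conventions.** We assume $\rho\le\bar\rho$ for an arbitrary fixed $\bar\rho$. Constants $C$, and those in $O(\cdot)$, depend only on $d,L,N,\bar\rho$ and on upper bounds for $\ell_i(0)$ and the Lipschitz constants of $\ell_i'$. They do not depend on $M$, $K$ or $\sigma$. We take $M\ge C$, so that $K_l=K$ for $2\le l\le L$. For matrices, $\|\cdot\|$ is the operator norm. The means $\mu_l$ are treated as vectors.

## 3 Methods

We first describe the posteriors whose KL term is nearly minimal, and then compute their forward pass. All proofs are in Appendix A.

**The complexity penalty is flat.** Let $\lambda_{l,1},\dots,\lambda_{l,K_l}$ be the largest eigenvalues of $\Sigma_l$, and let $\Pi_l$ project onto corresponding eigenvectors. Put $\Sigma_l^\circ=\sigma^2I+(1-\sigma^2)\Pi_l$ and $r(\lambda)=\lambda-1-\log\lambda$.

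**Lemma 1.** *Up to an additive term independent of $q$, $\mathbb D_{KL}(q\|p)=\sum_l\mathcal E_l$, where*

$$2\mathcal E_l=\|\mu_l\|^2+\sum_{k\le K_l}r(\lambda_{l,k})\ \ge\ \|\mu_l\|^2+\|\Sigma_l^{1/2}-(\Sigma_l^\circ)^{1/2}\|_F^2 .$$

*Optimal posteriors exist, and each has $\sum_l\mathcal E_l\le C$.*

Maximizing the ELBO therefore means minimizing

$$J(q)=\sum_i\mathbb E_q\,\ell_i(f(x_i))+\sum_l\mathcal E_l .$$

The projections $\Pi_l$ do not enter the penalty. The means stay bounded, so the network evaluated at the mean weights outputs $O(M^{-L/2})$. The same is true of the MAP network.

**Pooling networks.** For finitely many positive semidefinite matrices $S=(S_j)$, define the $\ell_2$-pooling layer

$$T_S(v)=\Big(\sqrt{v^\top S_jv}\Big)_j .$$

A *pooling network* is a map $u=T_{S_L}\circ\dots\circ T_{S_1}$ with arbitrary finite widths. We call it *$(\rho,\sigma)$-admissible*, for $\sigma\in[0,1]$, if

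$$S_{l,j}=\frac{t_{l,j}}{2\pi}\Big(\beta_l\sigma^2I+(1-\sigma^2)P_{l,j}\Big),\qquad \beta_1=1,\quad\beta_l=\pi\ \ (l\ge2).\tag{1}$$

Here the *masses* $t_{l,j}\ge0$ sum to one in each layer, $0\preceq P_{l,j}\preceq I$, and

$$\sum_jt_{1,j}\operatorname{tr}P_{1,j}=\min(\rho,d),\qquad\sum_jt_{l,j}\operatorname{tr}P_{l,j}\le\rho\quad(l\ge2).\tag{2}$$

Projections $\Pi_1,\dots,\Pi_L$ of ranks $K_l$ have an *associated* admissible network. Its masses are $1/M$, and $P_{l,j}$ is the diagonal block of $\Pi_l$ belonging to row $j$ of $W_l$.

**The forward pass at large width.** The associated network describes the mean activations, however strongly the units are correlated.

**Lemma 2.** *Let $\sigma\in(0,1]$. Let the hidden layers be independent Gaussians with $\|\mu_l\|^2+\|\Sigma_l^{1/2}-(\Sigma_l^\circ)^{1/2}\|_F^2\le B$, and let $u$ be the associated network. With $C$ depending also on $B$, for all $\|x\|\le1$,*

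$$\|\mathbb Eg_L-u(x)\|\le\frac C{\sqrt M},\qquad\|\operatorname{Cov}g_L\|\le\frac CM,\qquad\big|\operatorname{tr}\operatorname{Cov}g_L-(\pi-1)\|u(x)\|^2\big|\le\frac C{\sqrt M}.$$

Conversely, every admissible network can be reproduced on the data. Put $n=N(N+1)/2+3$.

**Lemma 3.** *(a) For each admissible $u$ there is an admissible network with at most $n-1$ units per layer and the same Gram matrix $(u(x_i)^\top u(x_{i'}))_{i,i'}$.*

*(b) Let $u$ be admissible with at most $n$ units per layer. There are projections $\Pi_l$ of rank $K_l$ and a linear isometry $U$ such that the associated network $\tilde u$ satisfies $\sup_x\|\tilde u(x)-Uu(x)\|\le CM^{-1/2}$. If a unit in layer $L$ of $u$ has mass $t$ and $P=0$, then there are at least $tM-C$ diagonal blocks of $\Pi_L$ whose norms sum to at most $C$.*

**Which ranks learn.** A predictor of the form $c\|x\|$ has collapsed, since it is constant on normalized inputs.

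**Theorem 1.** *Every optimal $q$ satisfies*

$$\inf_c\sup_x\big|\mathbb E_qf(x)-c\|x\|\big|\le C\sqrt{(1-\sigma^2)\min\{\rho,(d-\rho)_+\}}+CM^{-1/2}.\tag{3}$$

*Conversely, fix $\sigma\in(0,1)$ and let $M\to\infty$ with $\rho\to\rho_\infty\in(0,d)$. There is a regression data set with two unit inputs on which optimal posteriors satisfy $\liminf\,[\mathbb E_qf(x_1)-\mathbb E_qf(x_2)]>0$.*

For comparison, suppose the diagonal is learned. The family then contains the prior, so the optimum has bounded KL divergence, as in [2]. Lemma 2 applies with $\sigma=1$ and bounds the left side of (3) by $CM^{-1/2}$ *at every rank*.

**Rank at most half the width.** Call a pooling network *normalized* if $\sum_j\operatorname{tr}S_{l,j}\le1$ in each layer. Let $\mathcal B_L$ be the uniform closure of the functions $b^\top u$ with $u$ normalized and $\|b\|\le1$. Define

$$R(h)=\inf\{c\ge0:h\in c\,\mathcal B_L\},\qquad F(h)=\sum_i\ell_i(h(x_i))+\frac12\Big(\frac{2\pi}{\rho}\Big)^{L}R(h)^2 .$$

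The penalty $R$ is finite on every linear combination of the functions $|v^\top x|$.

**Theorem 2.** *Let $K\le M/2$ and $\varepsilon=\sigma+M^{-1/2}$. Then $|\min J-\min F|\le C\varepsilon$. For every optimal $q$:*

1. *there is an $h$ with $F(h)\le\min F+C\varepsilon$ and $\sup_x|\mathbb E_qf(x)-h(x)|\le C\varepsilon$;*
2. *the hidden means satisfy $\sum_{l\le L}\|\mu_l\|^2\le C\varepsilon$;*
3. *for the Gaussian likelihood, $\sum_i\operatorname{Var}_qf(x_i)\le Cs^2\varepsilon$.*

*If $\varepsilon\to0$ and $\rho\to\rho_\infty>0$, every subsequence of predictive means has a further subsequence converging uniformly to a minimizer of $F$ at $\rho_\infty$.*

In the limit the hidden weights are pure noise, yet the network fits the data. The ratio of rank to width sets the strength of the regularization.

**Rank at least the width.** When $K\le M/2$, the output layer can place its noise on silent units. When $K\ge M$ it cannot, and predictive uncertainty remains. Let $\mathcal K$ be the set of kernels $\kappa(x,x')=u(x)^\top u(x')$ of $(\rho,\sigma)$-admissible networks. With $G=(\kappa(x_i,x_{i'}))_{i,i'}$ and $\kappa_x=(\kappa(x_i,x))_i$, define

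$$\Phi(\kappa)=\frac12y^\top(G+s^2I)^{-1}y+\frac12\log|I+G/s^2|+\frac{\pi-1}{2s^2}\operatorname{tr}G .$$

**Theorem 3.** *Take the Gaussian likelihood, $K\ge M$ and $\sigma^2\le s^2/(s^2+N)$. Then $|\min J-\inf_{\mathcal K}\Phi|\le CM^{-1/2}$. For every optimal $q$ there is a $\kappa\in\mathcal K$ with $\Phi(\kappa)\le\inf_{\mathcal K}\Phi+CM^{-1/2}$ such that, uniformly in $x$,*

$$\mathbb E_qf(x)=\kappa_x^\top(G+s^2I)^{-1}y+O(M^{-1/4}),$$

$$\operatorname{Var}_qf(x)=\pi\,\kappa(x,x)-\kappa_x^\top(G+s^2I)^{-1}\kappa_x+O(M^{-1/4}).$$

Here $\sigma$ need not tend to zero. ELRG-VI selects a kernel by marginal likelihood with a trace penalty. Given that kernel, conditioning on the data removes at most a fraction $1/\pi$ of the variance.

| Method | Rank | Wide limit |
|---|---|---|
| MAP | none | zero function |
| Learned diagonal | any | collapsed mean |
| ELRG-VI | $\rho\to0$ | collapsed mean |
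| ELRG-VI, $\sigma\to0$ | $0<\rho\le1/2$ | norm-penalized pooling network |
| ELRG-VI | $1/2<\rho<1$ | avoids collapse; limit not identified |
| ELRG-VI, $\sigma$ small | $1\le\rho<d$ | GP regression with a learned kernel |
| ELRG-VI | $\rho\ge d$ | collapsed mean |

Table 1: Optimal predictors as $M\to\infty$.

## 4 Related work

The analysis in [17] concerns a Gaussian target posterior, for which the optimal low-rank term selects leading eigenvectors. A related result for degenerate Gaussians appears in [6]. Harvey et al. [3] compare learned and fixed small diagonals in linear regression, and show that they bias hyperparameter learning in opposite directions. In linear regression the covariance affects the predictive mean only through hyperparameters, so the effect studied here cannot occur.

The closest idea is that of variance networks [12]. Neklyudov et al. show experimentally that zero-mean layers can store information in their variances. They also note that log-uniform and ARD priors do not penalize these variances. In our setting the prior is a fixed Gaussian, the flat directions come from the variational family, and we characterize the global optimum.

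Coker et al. [2] prove mean-field collapse for odd activations and show that ReLU networks need not revert exactly to the prior. We borrow their method of bounding the KL term by comparison with a reference distribution. Other analyses avoid collapse by reweighting the likelihood [8, 19, 20] or by dropping the KL term [18]. The most recent of these treats shallow linear networks [20].

Units of the form $\sqrt{v^\top Sv}$ are classical [9]. The penalty $R$ is a relative of the norms in [1, 13], and the trace term in $\Phi$ resembles the one for sparse GPs [16]. Lemma 3(a) follows the width reduction of [10].

## 5 Comparison with exact inference

In place of experiments, we give a learning problem on which the approximation provably outperforms the posterior it approximates. Draw $N\ge3$ independent inputs uniformly from the unit sphere. Label them by $h_v(x)=\sqrt d\,|v^\top x|$ for an unknown unit vector $v$. Use the Gaussian likelihood with fixed $s$, and measure the mean squared test error of the predictive mean.

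**Corollary 1.** *(a) Let $0<\rho_0\le\rho\le1/2$, and let $\varepsilon$ be small enough in terms of $d,N,L,s$. With probability at least $1-1/N$, every optimal ELRG-VI posterior has test error at most $c\,d\log^3N/N$, where $c$ depends only on $L,s,\rho_0$.*

*(b) For each integer $m\ge1$ there is a $\delta_m>0$ with the following property. For all large $d$ and any $N\le d^m$ inputs, the exact infinite-width posterior has test error at least $\delta_m$ on average over uniform $v$.*

Separations between norm-penalized networks and kernel methods are well known [1], and the proof uses standard tools [7, 13, 14]. What Theorem 2 adds is that both sides of the separation come from one prior and one likelihood.

## 6 Conclusions

A constant diagonal makes the orientation of the noise a free parameter, and wide ReLU networks use it to learn features. A learned diagonal removes this freedom at every rank.

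Our results concern global optima of fully connected networks with a scalar output. They require rank proportional to width, whereas [17] uses small ranks and different prior scales. They therefore establish a separation between the two methods, but do not show that this mechanism caused the reported gains. The exact limit for $1/2<\rho<1$ remains open.

## Broader Impact

Weight noise is often read as uncertainty. Here it acts as a set of fitted parameters, and predictions can be accurate while far from those of the posterior. Calibration should therefore be checked separately from accuracy.

## A Appendix: Omitted proofs

We use two inequalities for pooling layers:

$$\|T_S(v)-T_S(v')\|^2\le(v-v')^\top\Big(\sum_jS_j\Big)(v-v'),\tag{4}$$

$$\|T_S(v)-T_{S'}(v)\|^2\le\|v\|^2\sum_j\|S_j-S_j'\|.\tag{5}$$

The first holds because each coordinate is a seminorm. The second follows from $|\sqrt b-\sqrt{b'}|^2\le|b-b'|$. By (4), normalized and admissible layers are 1-Lipschitz, and they fix the origin. By (5), setting $\sigma$ to zero in (1) changes an admissible network by at most $L\sigma$ on the unit ball.

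### A.1 Proofs of the lemmas

*Proof of Lemma 1.* Twice the KL divergence of layer $l$ is $\|\mu_l\|^2$ plus the sum of $r$ over all eigenvalues of $\Sigma_l$. The smallest $D_l-K_l$ eigenvalues equal $\sigma^2$ and contribute a constant. Since $\log\lambda\le2(\sqrt\lambda-1)$, we have $r(\lambda)\ge(\sqrt\lambda-1)^2$, which gives the inequality.

The function $J$ is continuous and coercive in $(\mu_l,V_l)_l$, so it has a minimizer. A posterior with $\mu_l=0$ and $\Sigma_l=\Sigma_l^\circ$ has $\mathcal E_l=0$, $\mathbb Ef(x)=0$ and $\mathbb Ef(x)^2\le1$. Hence $\min J\le C$. The last claim follows because $\ell_i\ge0$. ∎

*Proof of Lemma 2.* The hypothesis gives $\|\mu_l\|,\|\Sigma_l\|\le C$. Thus $\mathbb E\|W_lv\|^2\le CM\|v\|^2$ for every fixed $v$, and $\mathbb E\|g_l\|^2\le C$.

**Fluctuations.** We claim that

$$\operatorname{Var}H(g_l)\le C/M\quad\text{for every 1-Lipschitz }H.\tag{6}$$

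This is trivial for $l=0$. Given $g_{l-1}=g$, the variable $H(g_l)$ is an $M^{-1/2}\|g\|$-Lipschitz function of $W_l$ in Frobenius norm. The Gaussian Poincaré inequality bounds its conditional variance by $\|\Sigma_l\|\|g\|^2/M$. Its conditional mean is $C$-Lipschitz in $g$, because $M^{-1/2}\mathbb E\|W_l(g-g')\|\le C\|g-g'\|$. The law of total variance and induction prove (6). Taking $H$ linear gives $\|\operatorname{Cov}g_l\|\le C/M$.

**Means.** Let $u_l$ be the output of the first $l$ pooling layers at $x$, and put

$$e_l=\|\mathbb Eg_l-u_l\|+\Big(\mathbb E\big(\|g_l\|-\sqrt{\beta_{l+1}}\,\|u_l\|\big)^2\Big)^{1/2}.$$

Then $e_0=0$. Assume $e_{l-1}\le CM^{-1/2}$ and write $g=g_{l-1}$.

Couple $W_l=\mu_l+\Sigma_l^{1/2}Z$ with $W^\circ=(\Sigma_l^\circ)^{1/2}Z$, where $Z$ is standard normal and independent of $g$. Then $\mathbb E\|W_l-W^\circ\|_F^2\le B$. Hence $g^\circ=M^{-1/2}\phi(W^\circ g)$ satisfies $\mathbb E\|g_l-g^\circ\|^2\le C/M$.

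Given $g$, the coordinate $(W^\circ g)_j$ is a centered Gaussian with variance $\nu_j^2=\sigma^2\|g\|^2+(1-\sigma^2)g^\top P_{l,j}g$. Its positive part has mean $\nu_j/\sqrt{2\pi}$ and second moment $\nu_j^2/2$. With $\Psi=(\nu_j/\sqrt{2\pi M})_j$, we get

$$\mathbb Eg^\circ=\mathbb E\Psi,\qquad\mathbb E\|g^\circ\|^2=\pi\,\mathbb E\|\Psi\|^2.\tag{7}$$

Let $\bar P=M^{-1}\sum_jP_{l,j}$, so that $\bar P\preceq I$ and $\operatorname{tr}\bar P\le\rho$. The number $\nu_j$ is the norm of the vector $(\sigma\|g\|,\sqrt{1-\sigma^2}P_{l,j}^{1/2}g)$. The reverse triangle inequality therefore gives

$$\|\Psi-u_l\|^2\le\big(\|g\|-\sqrt{\beta_l}\,\|u_{l-1}\|\big)^2+(g-u_{l-1})^\top\bar P(g-u_{l-1}).$$

The right side has expectation at most $e_{l-1}^2+\rho\|\operatorname{Cov}g\|\le C/M$. By (7) and the triangle inequality in $L^2$,

$$\|\mathbb Eg_l-u_l\|+\big|(\mathbb E\|g_l\|^2)^{1/2}-\sqrt\pi\|u_l\|\big|\le CM^{-1/2}.$$

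Applying (6) to $H=\|\cdot\|$ now gives $e_l\le CM^{-1/2}$, which closes the induction. The trace formula follows from $\operatorname{tr}\operatorname{Cov}g_L=\mathbb E\|g_L\|^2-\|\mathbb Eg_L\|^2$. ∎

*Proof of Lemma 3.* Within a layer we drop the index $l$ and write the output of unit $j$ as $\sqrt{t_j}\,\psi_j(v)$, where $\psi_j$ does not involve $t_j$.

(a) Treat the layers in increasing order. Let $z_j\in\mathbb R^N$ list the values of $\psi_j$ on the training examples. The Gram matrix of the layer and its budget in (2) form the convex combination $\sum_jt_j(z_jz_j^\top,\operatorname{tr}P_j)$, in a space of dimension $n-2$. By Carathéodory's theorem, we can keep at most $n-1$ units and reassign their masses without changing either quantity.

The Gram matrices agree, so a partial isometry $O$ maps the new training activations to the old ones. Replace each $P$ in the next layer by $O^\top PO$. This preserves that layer's training activations and the constraint $0\preceq P\preceq I$, and it does not increase any trace.

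(b) Put $U_0=I_d$ and $n'=n+\lceil\bar\rho\rceil$. In layer $l$, let $M_j=\lfloor(M-n')t_j\rfloor$ and choose disjoint sets $A_j$ of $M_j+1$ rows. Between $\bar\rho$ and $n'$ rows are left over. Let $U_l$ be the isometry with columns $\mathbf 1_{A_j}/\sqrt{|A_j|}$.

Write $P_j=\sum_k\omega_{jk}w_{jk}w_{jk}^\top$ in an orthonormal eigenbasis, which has at most $\max(d,n)$ elements. Horn's theorem [4] says that any vector majorized by a given spectrum is the diagonal of a real symmetric matrix with that spectrum. Hence there is a projection $Q_{jk}$ on $\mathbb R^{A_j}$ with rank $\lfloor M_j\omega_{jk}\rfloor$ and constant diagonal. Set

$$\Pi'=\sum_{j,k}Q_{jk}\otimes U_{l-1}w_{jk}w_{jk}^\top U_{l-1}^\top .$$

The summands are mutually orthogonal projections. The rank of $\Pi'$ is at most $M\sum_jt_j\operatorname{tr}P_j\le K_l$, and is within $C$ of the first of these bounds.

We enlarge $\Pi'$ to a projection $\Pi_l$ of rank $K_l$. For $l=1$, the equality in (2) shows that this takes at most $C$ further directions, chosen arbitrarily. For $l\ge2$ we add coordinate directions from the leftover rows, which contain at least $\bar\rho M\ge K$ weights.

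Compare the diagonal blocks of $\Pi_l$ with *ideal* blocks, equal to $U_{l-1}P_jU_{l-1}^\top$ on $A_j$ and to zero elsewhere. Rounding contributes at most $2/|A_j|$ in norm to each row of $A_j$. The enlargement contributes at most $C$ in total. So the norms of the differences sum to at most $C$. This proves the claim about $P=0$. By (5), it also shows that using the ideal blocks changes the layer's output by at most $CM^{-1/2}$ times the norm of its input.

With ideal blocks, the layer maps $U_{l-1}v$ to $U_l\big(\sqrt{|A_j|/M}\,\psi_j(v)\big)_j$, apart from at most $n'$ leftover entries of size at most $M^{-1/2}\|v\|$. Also $|\sqrt{|A_j|/M}-\sqrt{t_j}|\le CM^{-1/2}$. The actual layer therefore maps $U_{l-1}v$ to within $CM^{-1/2}\|v\|$ of $U_lT_{S_l}(v)$. The layers are 1-Lipschitz, so induction gives the claim with $U=U_L$. ∎

### A.2 Proofs of the theorems

Write $\mu=\mu_{L+1}$ and $\Sigma=\Sigma_{L+1}$. Independence of the layers gives

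$$\mathbb Ef=\mu^\top\mathbb Eg_L,\qquad\operatorname{Var}f=\mu^\top(\operatorname{Cov}g_L)\mu+\mathbb E\,g_L^\top\Sigma g_L.\tag{8}$$

*Proof of Theorem 1.* By Lemmas 1 and 2, $\mathbb Ef=\mu^\top u+O(M^{-1/2})$ with $\|\mu\|\le C$. By (5) and (2), replacing every $P_{1,j}$ by $0$ changes $u$ by at most $\sqrt{(1-\sigma^2)\rho}$. Replacing every $P_{1,j}$ by $I$ changes it by at most $\sqrt{(1-\sigma^2)(d-\rho)_+}$. After either replacement, the first layer outputs $\|x\|$ times a fixed vector. By positive homogeneity so does the last. This proves (3).

For the converse, take $s=1$, the first two basis vectors as $x_1,x_2$, and labels $(\tau,-\tau)$. Consider the admissible network with one unit per layer, $P=0$ in layers $l\ge2$, and

$$P_{1,1}=(\rho/d)I+\min(\rho/d,1-\rho/d)\,(x_1x_1^\top-x_2x_2^\top).$$

Its scalar output has $u(x_1)-u(x_2)$ bounded away from zero for large $M$.

Apply Lemma 3(b). Take hidden layers $\mathcal N(0,\Sigma_l^\circ)$ and output layer $\mathcal N(Ub,\Sigma_{L+1}^\circ)$, with a scalar $b$ and any $\Pi_{L+1}$. For bounded $b$, (8) gives $\operatorname{Var}f\le1+o(1)$. Therefore

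$$J\le\tfrac12(bu(x_1)-\tau)^2+\tfrac12(bu(x_2)+\tau)^2+\tfrac12b^2+1+o(1).$$

Minimizing over $b$ gives $\min J\le(1-\delta)\tau^2+1+o(1)$, with $\delta>0$ independent of $\tau$ and $M$. On the other hand, any $q$ with $\mathbb Ef(x_1)-\mathbb Ef(x_2)=\Delta$ has $J(q)\ge(\tau-\Delta/2)^2$. Choosing $\tau>\delta^{-1/2}$ forces $\liminf\Delta>0$. ∎

*Proof of Theorem 2.* Put $\alpha=(\rho/2\pi)^{L/2}$, so that the penalty in $F$ is $R(h)^2/2\alpha^2$. The set $\mathcal B_L$ is compact by the Arzelà–Ascoli theorem. Hence $R$ is lower semicontinuous and $F$ has a minimizer $h^*$. Comparison with $h=0$ gives $R(h^*)\le C\alpha$.

**Lower bound.** Let $q$ be optimal, and let $u^0$ be its associated network with $\sigma$ set to zero. By (2), each layer of $u^0$ has total trace at most $\rho/2\pi$. Thus $u^0/\alpha$ is a normalized network.

The function $h=\mu^\top u^0$ therefore has $R(h)^2/2\alpha^2\le\|\mu\|^2/2\le\mathcal E_{L+1}$. By Lemma 2, $\sup_x|\mathbb Ef-h|\le C\varepsilon$. Let $\Gamma=\sum_i[\mathbb E\ell_i(f(x_i))-\ell_i(\mathbb Ef(x_i))]$, which is nonnegative by convexity. The losses are Lipschitz on bounded sets, so

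$$J(q)\ge F(h)+\Gamma+\sum_{l\le L}\mathcal E_l-C\varepsilon.\tag{9}$$

**Upper bound.** Choose a normalized network $w$ and a vector $b$ with $\|b\|\le R(h^*)/\alpha$ and $\sup_x|\alpha b^\top w-h^*|\le\varepsilon$. By adding a unit that nothing reads, we may assume that the first layer has total trace exactly one.

In each layer put $t_j=\rho\operatorname{tr}S_j$ and $P_j=S_j/\operatorname{tr}S_j$, with $P_j=0$ if $S_j=0$. Give the remaining mass, which is at least $1-\rho$, to a new *silent* unit with $P=0$. This represents $\alpha w$ as a $(\rho,0)$-admissible network, up to a zero coordinate.

Apply Lemma 3(a), and transfer $b$ by the last partial isometry. This preserves the predictions on the training inputs and does not increase $\|b\|$. The reduced network is again $\alpha$ times a normalized network whose first layer has total trace one. Repeating the conversion gives a $(\rho,0)$-admissible network with at most $n$ units per layer and a silent unit of mass at least $1-\rho$ in layer $L$.

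Restore $\sigma$ in (1), apply Lemma 3(b), and take hidden layers $\mathcal N(0,\Sigma_l^\circ)$. Since $(1-\rho)M\ge K$ and every block has norm at most one, there is a set $A$ of exactly $K$ rows with $\sum_{j\in A}\|P_{L,j}\|\le C$. Let $\Pi_{L+1}$ be the coordinate projection onto $A$, and take output layer $\mathcal N(Ub,\Sigma_{L+1}^\circ)$.

This posterior has $\sum_l\mathcal E_l=\|b\|^2/2\le R(h^*)^2/2\alpha^2$ and $|\mathbb Ef(x_i)-h^*(x_i)|\le C\varepsilon$. Moreover $\mathbb Eg_{L,j}^2\le C(\sigma^2+\|P_{L,j}\|)/M$, so (8) gives

$$\operatorname{Var}f\le\frac CM+\sigma^2\,\mathbb E\|g_L\|^2+\sum_{j\in A}\mathbb Eg_{L,j}^2\le C\varepsilon^2 .$$

Since $\ell_i'$ is Lipschitz, $\mathbb E\ell_i(f)\le\ell_i(\mathbb Ef)+C\operatorname{Var}f$. Hence $\min J\le F(h^*)+C\varepsilon$.

**Conclusion.** Together with (9), this gives the claim about $\min J$. It also bounds each of $F(h)-\min F$, $\Gamma$ and $\sum_{l\le L}\mathcal E_l$ by $C\varepsilon$. For the Gaussian likelihood, $\Gamma=\sum_i\operatorname{Var}f(x_i)/2s^2$. This proves items 1–3. The functions $h$ have $R(h)\le C$, so compactness and lower semicontinuity give the statement about subsequences. ∎

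*Proof of Theorem 3.* Since $K\ge M$, the output covariance can be any $\Sigma\succeq\sigma^2I$. Also $\Sigma_{L+1}^\circ=I$, and $\mathcal E_{L+1}$ is the full KL divergence of the output factor $q_{L+1}$ from its prior.

Consider any $q$ with $\sum_l\mathcal E_l\le C$, and let $u$ and $\kappa$ be its associated network and kernel. Lemma 1 gives $\|\Sigma-I\|_F\le C$. Lemma 2 gives $\|\operatorname{Cov}g_L\|_F\le CM^{-1/2}$. Hence $\operatorname{tr}(\Sigma\operatorname{Cov}g_L)=\operatorname{tr}\operatorname{Cov}g_L+O(M^{-1/2})$, and (8) becomes

$$\mathbb Ef=\mu^\top u+O(M^{-1/2}),\qquad\operatorname{Var}f=u^\top\Sigma u+(\pi-1)\|u\|^2+O(M^{-1/2}).\tag{10}$$

Let $p_u$ be the posterior of $a$ in Bayesian linear regression with features $u$, prior $\mathcal N(0,I)$ and noise variance $s^2$. Substituting (10) into $J$ and using the ELBO identity for this linear model gives

$$J(q)=\Phi(\kappa)+\mathbb D_{KL}(q_{L+1}\|p_u)+\sum_{l\le L}\mathcal E_l+O(M^{-1/2}).\tag{11}$$

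This proves the lower bound on $\min J$.

For the upper bound, choose a kernel within $M^{-1/2}$ of $\inf\Phi$. By Lemma 3, some associated network $\tilde u$ reproduces its Gram matrix up to $CM^{-1/2}$, and $\Phi$ is Lipschitz in $G$. Take hidden layers $\mathcal N(0,\Sigma_l^\circ)$ and $q_{L+1}=p_{\tilde u}$.

Since $\|\tilde u(x_i)\|\le1$, the covariance of $p_{\tilde u}$ is at least $(1+N/s^2)^{-1}I\succeq\sigma^2I$, so this posterior lies in the family. Its penalty $\mathcal E_{L+1}$ is at most the first two terms of $\Phi$, hence at most $C$. Thus (11) applies and gives $\min J\le\inf\Phi+CM^{-1/2}$.

For an optimal $q$, (11) now bounds both $\Phi(\kappa)-\inf\Phi$ and $\mathbb D_{KL}(q_{L+1}\|p_u)$ by $CM^{-1/2}$. Talagrand's inequality [15] states that $\mathcal W_2^2(\cdot,\gamma)\le2\,\mathbb D_{KL}(\cdot\|\gamma)$ for every Gaussian $\gamma$ with covariance at most $I$, where $\mathcal W_2$ is the quadratic Wasserstein distance. Apply it to $\gamma=p_u$. The mean and standard deviation of $a^\top u(x)$ under $q_{L+1}$ are then within $CM^{-1/4}$ of those under $p_u$. Substituting the GP regression formulas for the latter into (10) finishes the proof. ∎

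### A.3 Proof of Corollary 1

(a) Let $\mathfrak R$ denote Rademacher complexity, defined with absolute values and maximized over $N$ inputs in the unit ball. The class $\mathcal B_0$ of linear functions of norm at most one has $\mathfrak R\le N^{-1/2}$.

For $z\sim\mathcal N(0,S)$ we have $\sqrt{w^\top Sw}=\sqrt{\pi/2}\,\mathbb E|z^\top w|$ and $\mathbb E\|z\|\le\sqrt{\operatorname{tr}S}$. For a normalized network and $\|b\|\le1$, the Cauchy–Schwarz inequality gives $\sum_j|b_j|\sqrt{\operatorname{tr}S_{L,j}}\le1$. So $\mathcal B_L$ lies in $\sqrt{\pi/2}$ times the closed absolutely convex hull of $\{|h|:h\in\mathcal B_{L-1}\}$. Composing with a 1-Lipschitz function that fixes zero at most doubles $\mathfrak R$ [11, Theorem 4.12]. Hence $\mathfrak R(\mathcal B_L)\le(2\pi)^{L/2}N^{-1/2}$.

We have $R(h_v)\le\sqrt d$, by taking $S=vv^\top$ in the first layer and $S=1$ afterwards. For small $\varepsilon$, Theorem 2 gives an $h$ with $\sup_x|\mathbb E_qf-h|^2\le d/N$ and

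$$F(h)\le F(h_v)+1\le d/2\alpha^2+1 .$$

Thus $h\in\mathcal H=\sqrt{2d}\,\mathcal B_L$, and its mean squared training error is at most $cd/N$.

We use the following consequence of [14, Theorem 1]. Suppose the squared loss is bounded by $B$ on $\mathcal H$. Then, with probability at least $1-\delta$, every $h\in\mathcal H$ has test error at most twice its training error plus

$$c_0\big(\mathfrak R(\mathcal H)^2\log^3N+B\log(1/\delta)/N\big),$$

where $c_0$ is an absolute constant. Taking $B=6d$ and $\delta=1/N$ proves (a).

(b) The exact infinite-width posterior is GP regression with a fixed kernel [5]. Its mean lies in a space of dimension at most $N$ that depends on the inputs but not on $v$.

Let $\bar h_v$ be the component of $h_v$ orthogonal to polynomials of degree at most $m$ in $L^2$ of the sphere, and put $\tau_d=\|\bar h_v\|^2$. The operator $\Lambda=\mathbb E_v[\bar h_v\otimes\bar h_v]$ has trace $\tau_d$. By the Funk–Hecke formula it is scalar on each space of spherical harmonics, and it vanishes in degrees at most $m$. Each remaining space has dimension at least $c_md^{m+1}$, so $\|\Lambda\|\le\tau_d/(c_md^{m+1})$.

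Project both the target and the predictor onto degrees above $m$. The projected predictors lie in a fixed space of dimension at most $N$. Their average squared error is therefore at least

$$\operatorname{tr}\Lambda-N\|\Lambda\|\ge\tau_d\Big(1-\frac1{c_md}\Big).$$

By symmetry about $v$, we have $\tau_d=\min_{\deg Q\le m}\mathbb E(|Z_d|-Q(Z_d))^2$ with $Z_d=\sqrt d\,v^\top x$. The moments and absolute moments of $Z_d$ converge to those of a standard normal variable, whose moment matrix is nonsingular. So $\tau_d$ converges to the squared Gaussian $L^2$ distance from $|z|$ to the polynomials of degree at most $m$. This distance is positive, which proves (b). ∎
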